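# A sharp dimension threshold for unimodality of the beta regression likelihood, with application to additive models

Claude

*Autonomous unpublished manuscript*

**Abstract** Beta regression is fitted by solving the likelihood equations, although its log-likelihood is not concave. We determine how many coefficients can be fitted before additional local maxima appear. We consider a correctly specified logit model with $o(n)$ coefficients, a bounded true linear predictor, and a sub-Gaussian random design with concentrated leverages. Let $h_n$ be the average asymptotic variance of a fitted logit. There is an explicit constant $J$ such that, with probability tending to one, the likelihood has exactly one stationary point if $\limsup h_n\log n<J$, and has $\exp\{n^{1-J/\kappa+o(1)}\}$ distinguishable local maxima if $h_n\log n\to\kappa\in(J,\infty)$. The coefficients are unrestricted in these statements. An estimated precision is restricted to a fixed interval around its true value; outside it the log-likelihood is smaller by order $n$, and an example shows that the restriction is necessary. The constant equals $9/2+3\sqrt3$ whenever the range of the true means contains $(3-\sqrt3)/6$ or $(3+\sqrt3)/6$. For sparse additive models with a fixed spline basis and well-conditioned Gaussian copula covariates, the threshold is $J\bar w n/\log n$ coefficients, where $\bar w$ is the average Fisher weight.

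**Keywords** Beta regression · Fractional data · Uniqueness of the maximum likelihood estimator · Additive model · Phase transition

## 1 Introduction

Responses such as body fat percentages and market shares lie in $(0,1)$, and their spread and skewness change with their mean. The standard likelihood model for them is the beta regression of Ferrari and Cribari-Neto (2004). Given a vector $x\in\mathbb R^D$, the response has density

$$f(y;\mu,\phi)=\frac{\Gamma(\phi)\,y^{\mu\phi-1}(1-y)^{(1-\mu)\phi-1}}{\Gamma(\mu\phi)\Gamma((1-\mu)\phi)},\qquad \mu=\mu(x^\top\beta),\quad \mu(\eta)=\frac1{1+e^{-\eta}}, \tag{1.1}$$

where $\phi>0$ is the precision.

Fang et al. (2018) extended this model to additive effects by expanding each covariate in a spline basis. The dimension then becomes large: their simulations use 61 coefficients for 100 observations and 151 for 300. Their penalized estimator is defined as a global maximizer and computed by a Newton method. Its analysis starts from an expansion around the unpenalized maximum likelihood estimator of all the coefficients. The log-likelihood, however, is not concave in $\beta$. A basic question therefore underlies this approach, and beta regression in general: up to what dimension is a root of the likelihood equations necessarily the maximum likelihood estimator?

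Uniqueness theorems for regression likelihoods usually rest on concavity. See Wedderburn (1976) and, recently, Sablica et al. (2026) and Reverbel and Segers (2026). Without concavity, one can often show that stationary points are close to the truth (Loh and Wainwright 2015). Ramezani and Slawski (2025) did so for the beta regression lasso, within a neighborhood of the true parameter. Such bounds do not count the stationary points. For general smooth losses under tail conditions, Mei et al. (2018) matched empirical and population stationary points in a bounded ball when $n$ exceeds an unspecified multiple of $D\log D$. Maillard et al. (2020) and Asgari et al. (2025) studied Kac–Rice counts for Gaussian designs with $D$ proportional to $n$. In one dimension, Reeds (1985) showed that outlying observations create extra local maxima of the Cauchy location likelihood. To our knowledge, no threshold for uniqueness has been found for beta regression.

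In this paper, we find the threshold, including its constant, for correctly specified models with $D=o(n)$, a bounded true predictor, and sub-Gaussian designs with concentrated leverages. It is of order $n/\log n$. Below it, the likelihood equations have one solution among all coefficient vectors, when the precision is known or ranges over a fixed interval around its true value. Above it, there are superpolynomially many local maxima, and we determine the exponent of their number.

The proof reduces the likelihood to scalar problems, one for each outlying response. The reduction uses the leave-one-out idea developed for convex losses by El Karoui et al. (2013) and Sur and Candès (2019). Here the scalar problems may have several solutions, and above the threshold many of them are nearly degenerate. We handle this by adding penalties that favor prescribed solutions but are locally constant at every local minimizer of the penalized loss.

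Section 2 introduces the model and the threshold constant. Section 3 states the main results, and Sect. 4 applies them to additive models. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Models and methodology

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$ following (1.1) with parameter $\theta^*=(\beta^*,\phi^*)$. The dimension $D$, the law of $x$ and $\beta^*$ may depend on $n$. Write $\eta^*=x^\top\beta^*$, and let $l(\theta)$ be the log-likelihood. With $\psi$ the digamma function, define

$$w(\eta)=\phi^{*2}\mu'(\eta)^2\{\psi'(\mu(\eta)\phi^*)+\psi'((1-\mu(\eta))\phi^*)\},$$

$$\Sigma=E\{w(\eta^*)xx^\top\},\qquad h=h_n=n^{-1}E(x^\top\Sigma^{-1}x). \tag{2.1}$$

Thus $h$ is the average asymptotic variance of a fitted logit when $\phi^*$ is known. It is invariant under linear changes of coordinates, and it is of order $D/n$ when $\eta^*$ is bounded.

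Put $z=\log\{y/(1-y)\}$ and $\varepsilon=\phi^*\{z-E(z\mid x)\}$. The conditional density of $z$ is proportional to $e^{\mu(\eta^*)\phi^*z}(1+e^z)^{-\phi^*}$. Hence, for bounded $\eta^*$, the conditional density of $\varepsilon$ lies between two constant multiples of

$$\exp\{-\chi(\eta^*,\varepsilon)\},\qquad \chi(\eta,a)=\{1-\mu(\eta)\}\max(a,0)+\mu(\eta)\max(-a,0). \tag{2.2}$$

Informally, suppose that the other observations predict the logit $b$ for observation $i$, and let $a=h\varepsilon_i$. As a function of the fitted logit $\eta$ of this observation, $-hl$ then behaves like

$$V_{b,a}(\eta)=\tfrac12(\eta-b)^2-a\mu(\eta).$$

Call $(b,a)$ *regular* if $V'_{b,a}$ has exactly one zero and $V''_{b,a}>0$ there. Let $\mathcal B$ be the set of pairs that are not regular. Reaching $\mathcal B$ involves a Gaussian deviation of $b$ and an exponential deviation of $a$, both on the scale $1/h$. This leads to the cost

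$$J(\eta)=\inf_{(b,a)\in\mathcal B}\left\{\tfrac12(b-\eta)^2+\chi(\eta,a)\right\}. \tag{2.3}$$

**Proposition 1** *Let $b_0=\sqrt3+\log(2+\sqrt3)\approx3.049$. The set $\mathcal B$ is the closure of the set $\mathcal B^\circ$ of pairs for which $V'_{b,a}$ has exactly three zeros, all simple. Moreover,*

$$J(\eta)=\tfrac12(b_0-|\eta|)^2+6\sqrt3\,\mu(|\eta|)\qquad\text{for }|\eta|\le b_0,$$

*and $J(\eta)\ge J(b_0)$ for $|\eta|>b_0$. The minimum of $J(\cdot)$ is $9/2+3\sqrt3$, attained where $\mu(\eta)=(3\pm\sqrt3)/6$.*

The interval $|\eta|\le b_0$ corresponds to means between about $0.0453$ and $0.9547$. On all of it, $9.69<J(\eta)<9.93$.

## 3 Asymptotic properties

We choose coordinates in which $E(xx^\top)=I_D$, so that $nh=\operatorname{tr}\Sigma^{-1}$. We use the following conditions.

(C1) $D=o(n)$, and there is a constant $K$ such that $E\exp\{(v^\top x)^2/K^2\}\le2$ for every unit vector $v$.

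(C2) The precision $\phi^*$ is fixed. There is a fixed compact set $\mathcal E$ such that $\eta^*\in\mathcal E$ almost surely, and $\liminf_nP(\eta^*\in O)>0$ for every open set $O$ that meets $\mathcal E$.

(C3) $\max_{i\le n}|x_i^\top\Sigma^{-1}x_i-\operatorname{tr}\Sigma^{-1}|=o_p(D+n/\log n)$.

The coordinates of $x$ need not be independent. Condition (C3) says that leverages are asymptotically equal when $D$ is at least of order $n/\log n$. It follows from (C1) and (C2) when $D=o(n/\log n)$. The threshold constant is

$$J=\min_{\eta\in\mathcal E}J(\eta).$$

We treat known and unknown precision together. If $\phi^*$ is known, then $\theta=\beta$ and $\Omega=\mathbb R^D$. Otherwise $\theta=(\beta,\phi)$ and $\Omega=\mathbb R^D\times(\phi^*-c_0,\phi^*+c_0)$, with $c_0$ as in the next result.

**Proposition 2** *Assume (C1) and (C2). There are $c_0,c_1>0$, depending only on $\mathcal E$ and $\phi^*$, such that the following hold with probability tending to one.*

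(i) *Every stationary point of $l$ in $\Omega$ is within $\frac12\{\min(n/D,\log n)\}^{-1/5}$ of $\theta^*$.*

(ii) *We have $l(\theta)\le l(\theta^*)-c_1n$ outside $\Omega$, and $l$ attains its global maximum in $\Omega$.*

Thus all stationary points in $\Omega$ are consistent whenever $D=o(n)$. Whether there is only one depends on $h\log n$.

**Theorem 1** (Uniqueness below the threshold) *Assume (C1)–(C3) and $\limsup h\log n<J$. With probability tending to one, $l$ has exactly one stationary point in $\Omega$. It is the unique global maximizer of $l$ over the whole parameter space.*

The proof is in Appendix B. In this regime, any algorithm that converges to a root in $\Omega$ returns the maximum likelihood estimator.

Call two parameter values *distinguishable* if $\max_i|x_i^\top(\beta-\beta')|\ge1/n$. Let $N_{\max}$ and $N_{\rm stat}$ be the largest numbers of pairwise distinguishable local maximizers and stationary points in $\Omega$, respectively.

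**Theorem 2** (Multimodality above the threshold) *Assume (C1)–(C3) and $\liminf h\log n>J$. For every $\delta>0$, with probability tending to one,*

$$ne^{-(J+\delta)/h}\le\log N_{\max}\le\log N_{\rm stat}\le ne^{-(J-\delta)/h}\log n.$$

*In particular, if $h\log n\to\kappa\in(J,\infty)$, then $\log N_{\max}=n^{1-J/\kappa+o_p(1)}$.*

The proof is in Appendix C. Any two of the local maximizers constructed there differ by at least a fixed constant in some fitted logit.

When the precision is estimated, $\Omega$ cannot be replaced by the whole parameter space, even in fixed dimension.

**Proposition 3** *Let $0<\phi^\circ<\phi^*$, and take any neighborhood of $\phi^\circ$. There is a model with $D=2$ and a fixed three-point design, satisfying (C1)–(C3) after a linear change of coordinates, in which $l$ has a local maximizer with precision in that neighborhood with probability tending to one.*

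## 4 Application to additive beta regression

Consider the additive model of Fang et al. (2018),

$$\operatorname{logit}E(y\mid X)=\beta_0+\sum_{j=1}^pf_j(X_j). \tag{4.1}$$

Let each $f_j$ belong to a fixed $m$-dimensional space of continuous splines on $[0,1]$ with integral zero. Suppose that $\phi^*$, $\beta_0$, $q$ and $f_1,\dots,f_q$ are fixed, and that $f_j=0$ for $j>q$. Let the covariates have uniform margins and a Gaussian copula whose correlation matrix has eigenvalues in a fixed compact subset of $(0,\infty)$. This includes independence and autoregressive dependence.

We fit all $D=1+pm$ coefficients. Let $\mathcal E$ be the range of (4.1), and put $\bar w=Ew(\eta^*)$.

**Corollary 1** *In this setting, let $p\to\infty$ and $\kappa_n=pm\log n/(n\bar w)$.*

(i) *If $\limsup\kappa_n<J$, the conclusion of Theorem 1 holds.*

(ii) *If $p=o(n)$ and $\liminf\kappa_n>J$, the conclusion of Theorem 2 holds, with $h\sim pm/(n\bar w)$.*

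(iii) *For every $\delta>0$ there is $\rho_0>0$ such that, if $pm/n\to\rho\in(0,\rho_0)$, then*

$$\liminf_nP\{\log N_{\max}\ge ne^{-(J+\delta)/h}\}\ge1-\delta.$$

For example, if the range of the true means contains $(3-\sqrt3)/6\approx0.2113$, the transition occurs at

$$pm=\left(\tfrac92+3\sqrt3\right)\frac{\bar w\,n}{\log n}.$$

The precision and the dependence among the covariates enter only through $\bar w$. By part (iii), a large fixed number of observations per coefficient does not give asymptotic unimodality: with high probability, the number of local maxima grows exponentially in $n$.

## 5 Discussion

Under (C1)–(C3), the beta likelihood loses unimodality in $\Omega$ at an explicit multiple of $n/\log n$ coefficients. This happens while all its stationary points there are still consistent. The cause is a small set of responses, generated by the model itself, each of which admits two locally optimal fitted values.

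The constant is large. For $\phi^*=10$ and means near $1/2$, we have $\bar w\approx2.8$, so $J\bar w/\log n<1$ only when $\log n$ exceeds about 27. This suggests that the mechanism is rare at ordinary sample sizes under a correct model. The theorems are asymptotic, however, and do not certify a particular data set.

Our results concern the unpenalized likelihood with constant precision, and they leave the critical case $h\log n\to J$ open. Condition (C1) excludes local spline bases whose size per covariate grows. Extending the threshold to such bases, and to misspecified models, requires further work.

## Appendix

We write whp for "with probability tending to one". Constants $c,C>0$ may change from line to line. Bounds written with $o(\cdot)$ hold whp, uniformly in the indices and parameter values involved. We give the proofs for unknown $\phi$; for known $\phi$, delete the last coordinate.

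Identify $x_i$ with $(x_i^\top,0)^\top$, let $\mathbf e=(0,\dots,0,1)^\top$, and write $\eta_i=x_i^\top\theta$. The matrix with rows $x_i^\top$, $i\in U$, is $X_U$, and $X$ is the full matrix. Norms are Euclidean or operator norms.

Up to an additive constant, $-l$ equals $\mathcal L(\theta)=\sum_iL_i(\eta_i,\phi)$, where

$$L_i(\eta,\phi)=-\log\{\mu(1-\mu)\}+G(\mu,\phi)-\phi\{\mu z_i+\log(1-y_i)\},\qquad\mu=\mu(\eta). \tag{A.1}$$

Here $G=\log\Gamma(1+\mu\phi)+\log\Gamma(1+(1-\mu)\phi)-\log\Gamma(\phi)-2\log\phi$ is smooth on $[0,1]\times(0,\infty)$.

Put $W_i=1+|\varepsilon_i|$, which is uniformly sub-exponential given $x_i$. For all real $\eta$ and $\phi\in[\phi^*/2,2\phi^*]$, the partial derivatives of $L_i$ of orders one to three are bounded by $CW_i$. Also,

$$L_i=\bar L_i-\phi\{\mu(\eta)\varepsilon_i/\phi^*+\varepsilon_i'\}, \tag{A.2}$$

where $\varepsilon_i'=\log(1-y_i)-E\{\log(1-y_i)\mid x_i\}$, and $\bar L_i=E(L_i\mid x_i)$ has bounded derivatives of those orders. The information matrix $A=E\nabla^2L_i(\theta^*)$ has eigenvalues in $[c,C]$, since the $2\times2$ information for $(\eta,\phi)$ has this property on $\mathcal E$.

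**Lemma 1** *Let $1\le s\le n$. For each index set $U$ with $|U|\le s$, let $\mathcal V_U$ be a set of at most $e^Q$ vectors determined by the observations outside $U$. With probability at least $1-n^{-2}$, for all such $U$ and all $v\in\mathcal V_U$,*

$$\|X_Uv\|^2\le C\{Q+s\log(en/s)\}\|v\|^2.$$

*Proof* Condition on the observations outside $U$. By (C1), $P(\|X_Uv\|^2>K^2\tau\|v\|^2)\le2^se^{-\tau}$. Take $\tau=Q+4s\log(en/s)$, and sum over $v$ and the at most $(en/s)^s$ sets $U$. ∎

Applying the lemma to a $1/2$-net of the unit sphere gives, whp,

$$\|X_U\|^2\le C\{D+s\log(en/s)\}\quad\text{for all }s\text{ and }|U|\le s. \tag{A.3}$$

In addition, $\|Xv\|^2=n\{1+o(1)\}\|v\|^2$ for all $v\in\mathbb R^D$, by the singular value bound for isotropic sub-Gaussian rows (Vershynin 2018, Theorem 4.6.1).

Define

$$\omega=\min(n/D,\log n),\quad t=(\log\omega)^2,\quad r=\omega^{-1/5},\quad \mathcal N=\{\theta:\|\theta-\theta^*\|\le r\},$$

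and let $T=\{i:W_i>t\}$. Since $E(W_i^2;W_i>t)\le Ce^{-ct}$, Markov's inequality and (A.3) give, whp,

$$\sum_{i\in T}W_i^2\le n\omega^{-20},\qquad\|X_T\|^2\le C(D+n\omega^{-19}). \tag{A.4}$$

Consequently, if $T'\subset T$ and $|f_i|,|f_i'|\le CW_i$, then

$$\Big\|\sum_{i\in T'}(f_ix_i+f_i'\mathbf e)\Big\|\le C\Big(\frac n\omega\sum_{i\in T'}W_i^2\Big)^{1/2}\le Cn\omega^{-10}. \tag{A.5}$$

### Appendix A: The proofs of Propositions 1–3

*Proof of Proposition 1* Since $\mu'$ is even, $\mathcal B=-\mathcal B$, so consider $a\ge0$. The function $\mu''$ is positive only on $(-\infty,0)$ and is strictly unimodal there. Its maximum is $1/a_0$, where $a_0=6\sqrt3$. This is attained at $\eta_0=-\log(2+\sqrt3)$, where $\mu=(3-\sqrt3)/6$ and $\mu'=1/6$.

We have $V''_{b,a}=1-a\mu''$. Thus all pairs with $a<a_0$ are regular. For $a=a_0$, the only exception is $b=\eta_0-a_0/6=-b_0$. For $a>a_0$, $V''_{b,a}$ is negative exactly on an interval $(u_1,u_2)$ containing $\eta_0$, and $(b,a)\in\mathcal B$ if and only if

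$$u_2-a\mu'(u_2)\le b\le u_1-a\mu'(u_1).$$

Strict inequalities describe $\mathcal B^\circ$, which proves the closure statement. As $u-a_0\mu'(u)$ is increasing, the right side is at most $-b_0$. Hence this half of $\mathcal B$ lies in $\{b\le-b_0,\ a\ge a_0\}$ and contains its corner.

For $\eta\ge-b_0$, the infimum in (2.3) over this half is therefore

$$j(\eta)=\tfrac12(\eta+b_0)^2+a_0\{1-\mu(\eta)\}.$$

For $\eta<-b_0$ it is at least $a_0\mu(b_0)=j(-b_0)$. The derivative $j'$ is increasing and vanishes at $\eta_0$, and $j(\eta_0)=9/2+3\sqrt3$. Finally, $j(\eta)-j(-\eta)=2b_0\eta-a_0\tanh(\eta/2)>0$ for $\eta>0$, because $4b_0>a_0$. Combining the two halves gives the result. ∎

*Proof of Proposition 2* By Sauer's lemma, half-spaces cut out at most $\exp(Cn\omega^{-1}\log\omega)$ subsets of the design points. Let $\zeta_i$ be $\varepsilon_i$, $\eta_i^*\varepsilon_i$ or $\varepsilon_i'$. Conditionally on the design, Bernstein's inequality bounds the sums of $\zeta_i$ over all these subsets by $Cn(\omega^{-1}\log\omega)^{1/2}$ in absolute value, whp. A function of bounded variation is a constant plus an integral of indicators of half-lines against a finite signed measure. Hence

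$$\sup_\beta\Big|\sum_i\zeta_ig(x_i^\top\beta)\Big|=o(nr^2)\quad\text{for }g(\eta)=1,\ \mu(\eta),\ \mu'(\eta),\ \eta\mu'(\eta). \tag{A.6}$$

Put $d_i=\eta_i-\eta_i^*$. We claim that, for small $c_0$ and $|\phi-\phi^*|\le c_0$,

$$d_i\,\partial_\eta\bar L_i+(\phi-\phi^*)\partial_\phi\bar L_i\ge c\{\min(d_i^2,|d_i|)+(\phi-\phi^*)^2\}. \tag{A.7}$$

For $|d_i|$ below a small constant $d_0$, this follows from positive definiteness of the information. For $|d_i|\ge d_0$, write $m_\phi(\eta)=\psi(\mu\phi)-\psi((1-\mu)\phi)$, which is strictly increasing in $\eta$. Then

$$\partial_\eta\bar L_i(\eta,\phi^*)=\phi^*\mu'(\eta)\{m_{\phi^*}(\eta)-m_{\phi^*}(\eta_i^*)\}.$$

This has the sign of $\eta-\eta_i^*$, and by (A.1) it tends to $\pm1$ as $\eta\to\pm\infty$. It is thus bounded away from zero when $|d_i|\ge d_0$. Since $\partial_\phi\bar L_i$ and $\partial_{\eta\phi}\bar L_i$ are bounded, (A.7) follows for small $c_0$.

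For a unit vector $v\in\mathbb R^D$, at most $2n/M^2$ indices have $|x_i^\top v|>M$. By (A.3), for a large constant $M$ the other indices contribute at least $n/2$ to $\|Xv\|^2$. Therefore

$$\sum_i\min(d_i^2,|d_i|)\ge cn\min(\|\beta-\beta^*\|^2,\|\beta-\beta^*\|).$$

At a stationary point, $(\theta-\theta^*)^\top\nabla\mathcal L(\theta)=0$. Now (A.2), (A.6) and (A.7) give $\|\theta-\theta^*\|=o(r)$, which proves (i).

The function $\bar L_i$ is convex in the shape parameters $(\mu\phi,(1-\mu)\phi)$, and uniformly strongly convex near its minimizer. Hence $\bar L_i(\eta,\phi)-\bar L_i(\eta_i^*,\phi^*)\ge c|\phi-\phi^*|$ when $|\phi-\phi^*|\ge c_0$. By (A.2) and (A.6), the noise in $\mathcal L(\theta)-\mathcal L(\theta^*)$ is $o(n)(\phi+\phi^*)$. This gives the bound in (ii). The maximum is attained because $-\log\{\mu(1-\mu)\}\ge|\eta|$ makes $\mathcal L$ coercive on the closure of $\Omega$. ∎

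*Proof of Proposition 3* Each $m_\phi$ is an increasing bijection of $\mathbb R$, and $m_\phi(\eta)\sim e^\eta/\phi$ as $\eta\to\infty$. Define $g$ by $m_{\phi^\circ}(g(\eta))=m_{\phi^*}(\eta)$. Then $g(\eta)-\eta\to\log(\phi^\circ/\phi^*)\ne0$, so $g(\eta)/\eta$ is not constant. We can thus choose $\beta^*\in\mathbb R^2$ such that $\beta^*$ and $\beta^\circ=(g(\beta_1^*),g(\beta_2^*))$ are linearly independent. Choose $v$ with $v^\top\beta^*=-1$ and $v^\top\beta^\circ=1$.

Give the design points $(1,0)$, $(0,1)$ and $Mv$ probabilities proportional to $1$, $1$ and $\pi_M$. Let $\bar L_1,\bar L_2,\bar L_3$ be the expected losses at these points.

For $j=1,2$, we have $\partial_\eta\bar L_j(\beta_j^\circ,\phi^\circ)=0$. The two derivatives in the shape parameters therefore both equal $\partial_\phi\bar L_j$ there. Strict convexity gives $(\phi^\circ-\phi^*)\partial_\phi\bar L_j>0$. Hence $\lambda=-\partial_\phi(\bar L_1+\bar L_2)$, evaluated at $(\beta^\circ,\phi^\circ)$, is positive. The function $\bar L_1+\bar L_2+\lambda\phi$ is stationary at this point and strictly convex in $(\phi\mu(\beta_1),\phi\mu(\beta_2),\phi)$. So it has a strict minimum there.

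Set $\pi_M=\lambda/|E(\log y\mid x=Mv)|$, which is of order $e^{-M}$. By (A.1), $\pi_M\bar L_3(Mv^\top\beta,\phi)\to\lambda\phi$ as $M\to\infty$, uniformly on a small closed ball around $(\beta^\circ,\phi^\circ)$. For a large fixed $M$, the population loss is thus smaller at the center than its minimum on the boundary. The uniform law of large numbers gives the same for $\mathcal L$, whp. ∎

### Appendix B: The proof of Theorem 1

Let $\mathcal L_0=\sum_{i\notin T}L_i$.

**Lemma 2** *We have $\sup_{\theta\in\mathcal N}\|\nabla^2\mathcal L_0(\theta)-nA\|=o(n)$.*

*Proof* At $\theta^*$, the quadratic form in a fixed unit vector is a sum of independent variables with sub-exponential norm at most $Ct$. Bernstein's inequality and a $1/4$-net show that the Hessian is within $Cnt\omega^{-1/2}$ of its mean, whp. That mean is within $Cne^{-ct}$ of $nA$.

Moving to $\theta\in\mathcal N$ changes each second derivative of $L_i$, $i\notin T$, by at most $Ct\min(1,|d_i|+r)$. At most $2nr$ indices have $|d_i|>r^{1/2}$. By (A.3), the Hessian changes by at most $Ct\{nr^{1/2}+D+nr\log(1/r)\}=o(n)$. ∎

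Suppose first that $D\log n/n\to0$. Since $\max_iW_i\le C\log n$ whp, (A.4) shows that the indices in $T$ contribute $o(n)$ to the Hessian. Thus $\mathcal L$ is strictly convex on $\mathcal N$, and Theorem 1 follows from Proposition 2.

By passing to subsequences, we may now assume that $D\ge cn/\log n$. This also holds in Theorem 2, and the remaining lemmas serve both theorems. We then have

$$h\asymp D/n\asymp1/\omega,\qquad 1/h\le C\log n,\qquad\|X_T\|^2\le Cnh.$$

Put $v_i=(nA)^{-1}x_i$ and $H_{ij}=x_i^\top v_j$.

**Lemma 3** *We have $\max_i|H_{ii}-h|=o(h)$, $\|H_{TT}-hI\|=o(h)$, and $\max_i\sum_{j\in T\setminus\{i\}}W_jH_{ij}^2=o(h)$.*

*Proof* The upper left block of $A^{-1}$ is $\Sigma^{-1}$ plus a bounded matrix of rank one. The latter contributes $O_p(\log n)$ to $\max_inH_{ii}$, so the first claim follows from (C3). It implies $\|v_i\|^2\le Ch/n$.

Apply Lemma 1 with $s=\lceil n\omega^{-20}\rceil$ to the vectors $(nA)^{-1}X_{U'}^\top f$. Here $U'$ is disjoint from $U$, $|U'|\le s$, and $f$ ranges over a $1/2$-net of the unit sphere. With (A.3), this gives $\|H_{UU'}\|^2\le C\omega^{-20}$ for all such $U,U'$. The off-diagonal part of $H_{TT}$ is four times the average, over $U\subset T$, of $H_{U,T\setminus U}$ padded with zeros. The second claim follows.

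Given $x_i$, Markov's inequality for the fourth central moment shows that $\sum_{j\ne i}H_{ij}^4\le Cn\|v_i\|^4$ with probability $1-O(n^{-2})$. A union bound, the Cauchy–Schwarz inequality and (A.4) give the third claim. ∎

Let $\theta^0$ minimize $\mathcal L_0$ over $\mathcal N$, and put $u=-(nA)^{-1}\nabla\mathcal L(\theta^*)$. Then $E\|u\|^2=O(h)$. By Lemma 2 and (A.5), $\theta^0$ is interior whp, and

$$\|\theta^0-\theta^*-u\|=o_p(h^{1/2}). \tag{B.1}$$

For $i\in T$, define $b_i=x_i^\top\theta^0$ and $a_i=h\varepsilon_i$. Deleting observations in $T$, with $n,t,r,h,A$ held fixed, changes neither $\theta^0$ nor the remaining pairs $(b_i,a_i)$.

**Lemma 4** *Let $0<\delta<J/3$.*

(i) *There is a compact set $\mathcal K$ of regular pairs such that, whp,*

$$\sum_{i\in T:\,(b_i,a_i)\notin\mathcal K}(1+a_i^2)\le ne^{-(J-\delta)/h}.$$

(ii) *Suppose that $ne^{-(J+\delta)/h}\to\infty$. There is $(b^\circ,a^\circ)\in\mathcal B^\circ$ such that each fixed neighborhood of it contains $(b_i,a_i)$ for at least $ne^{-(J+\delta)/h}$ indices $i\in T$, whp.*

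*Proof* We use an exponential version of the second moment argument for random projections of Diaconis and Freedman (1984). Choose $\iota_n\to0$ such that, whp, all $x_i$ belong to

$$\mathcal S=\{x:|x^\top(nA)^{-1}x-h|\le\iota_nh\}.$$

Let $I$ be an open interval meeting $\mathcal E$. Let $\nu$ be the law of a fresh copy of $x$, conditional on $x\in\mathcal S$ and $\eta^*\in I$. This event has probability bounded away from zero, so $x$ remains sub-Gaussian under $\nu$.

For fixed $x\in\mathcal S$, the variables $\zeta_j(x)=-x^\top(nA)^{-1}\nabla L_j(\theta^*)$ are independent and centered. They satisfy $E|\zeta_j(x)|^k\le C_k(h/n)^{k/2}$ for every $k$. Put

$$Z(x)=\sum_j\zeta_j(x)1\{|\zeta_j(x)|\le n^{-1/4}\}.$$

The probability of any truncation, and its effect on the first two moments, are smaller than every power of $1/n$. Expanding the moment generating function of each summand gives, for fixed $\lambda,\lambda'$,

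$$\log E\,e^{\{\lambda Z(x)+\lambda'Z(x')\}/h}=\frac{(\lambda x+\lambda'x')^\top(nA)^{-1}(\lambda x+\lambda'x')}{2h^2}+O(n^{-1/2}h^{-3/2}),$$

uniformly over $x,x'\in\mathcal S$. Define

$$Y=\int\exp\Big\{\frac{\lambda Z(x)}h-\frac{\lambda^2x^\top(nA)^{-1}x}{2h^2}\Big\}\,d\nu(x).$$

Then $EY\to1$, and

$$EY^2=\{1+o(1)\}\iint\exp\{\lambda^2x^\top(nA)^{-1}x'/h^2\}\,d\nu(x)\,d\nu(x')\to1.$$

The last limit holds because, given $x'$, the exponent has sub-Gaussian norm $O(n^{-1/2}h^{-3/2})=o(1)$. Thus $Y\to1$ and $h\log\int e^{\lambda Z/h}d\nu\to\lambda^2/2$ in probability.

By (B.1), (C1) and the truncation bound, for all fixed $\tau,M>0$ we also have, whp,

$$\nu\{|Z(x)-x^\top(\theta^0-\theta^*)|>\tau\}\le e^{-M/h}.$$

Pass to a subsequence along which these statements hold almost surely for all rational $\lambda,\tau,M$ and all rational intervals $I$. Convexity extends the limit to all $\lambda$. The Gärtner–Ellis theorem and exponential equivalence (Dembo and Zeitouni 1998, Theorems 2.3.6 and 4.2.13) now show that, under $\nu$, $x^\top(\theta^0-\theta^*)$ satisfies the large deviation principle with speed $1/h$ and rate $z^2/2$.

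Cover $\mathcal E$ by finitely many arbitrarily short intervals $I$, and use the conditional density bounds (2.2). It follows that, for a fresh observation on the event $x\in\mathcal S$, the pair $(x^\top\theta^0,h\varepsilon)$ satisfies the large deviation principle with rate

$$\mathcal I(b,a)=\min_{\eta\in\mathcal E}\{\tfrac12(b-\eta)^2+\chi(\eta,a)\}.$$

This function is continuous, has compact level sets, and has infimum $J$ over $\mathcal B$. Take $\mathcal K=\{\mathcal I\le J-\delta/2\}$. By Proposition 1, we can choose $(b^\circ,a^\circ)\in\mathcal B^\circ$ with $\mathcal I(b^\circ,a^\circ)<J+\delta/2$.

Given $T$ and the observations outside it, $\theta^0$ is fixed, and the observations in $T$ are independent with law $P(\cdot\mid W>t)$. Moreover, $|T|/\{nP(W>t)\}\to1$ in probability, since $P(W>t)\ge ce^{-t}$.

For (i), apply Markov's inequality to the sum restricted to $x_i\in\mathcal S$. Hölder's inequality absorbs the weight $1+a^2$, since $h\varepsilon$ has bounded moments of every order. For (ii), note that $W>t$ automatically when $h\varepsilon$ is near $a^\circ$. The count in a small neighborhood is then binomial with mean at least $ne^{-(J+2\delta/3)/h}$, whp, and Chebyshev's inequality applies. ∎

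Let $S=\{i\in T:(b_i,a_i)\in\mathcal K\}$ and $R=T\setminus S$. For $(b,a)\in\mathcal K$, let $\bar\eta$ be the zero of $V'_{b,a}$. There are $\gamma\in(0,1/2)$ and $\rho>0$, depending only on $\mathcal K$, such that

$$\frac{V'_{b,a}(\eta)-V'_{b,a}(\eta')}{\eta-\eta'}\ge2\gamma\qquad\text{for all }\eta\in\mathbb R\text{ and }|\eta'-\bar\eta|\le\rho. \tag{B.2}$$

Indeed, this divided difference extends continuously to the diagonal, is positive at $\eta'=\bar\eta$, and tends to one uniformly as $|\eta|\to\infty$. Also, $\bar\eta$ is continuous on $\mathcal K$, so compactness applies.

For $i\in S$, let $\bar\eta_i$ be the zero of $V'_{b_i,a_i}$, and let $\Pi_i$ be the projection onto $I_i=[\bar\eta_i-\rho,\bar\eta_i+\rho]$. For $S_1\subset S$, define the clipped gradient

$$\Psi_{S_1}(\theta)=\nabla\mathcal L_0(\theta)+\sum_{i\in S_1}\{\partial_\eta L_i(\Pi_i\eta_i,\phi)x_i+\partial_\phi L_i(\eta_i,\phi)\mathbf e\}.$$

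**Lemma 5** *Whp, the following hold for all $S_1\subset S$ and $\theta,\theta'\in\mathcal N$, with $\Delta=\theta-\theta'$.*

(i) *$\Delta^\top\{\Psi_{S_1}(\theta)-\Psi_{S_1}(\theta')\}\ge cn\|\Delta\|^2$. The same holds without the projections $\Pi_i$ if $x_i^\top\theta'\in I_i$ for all $i\in S_1$.*

(ii) *For $\|g\|\le n\omega^{-9}$, the equation $\Psi_{S_1}(\theta)=g$ has a unique solution $\Lambda_{S_1}(g)$ in $\mathcal N$. It is $(C/n)$-Lipschitz in $g$, and $\|\Lambda_{S_1}(0)-\theta^0\|\le C\omega^{-10}$.*

(iii) *If $U\subset T\setminus S_1$ and $\Psi_{S_1}(\theta)-\Psi_{S_1}(\theta')=X_U^\top f+f_0\mathbf e$, then $\|X_U\Delta-hf\|=o(h)(\|f\|+|f_0|)$.*

*Proof* Let $\kappa_i$ be the divided difference of $-a_i\mu'(\Pi_i\,\cdot)$ between $x_i^\top\theta$ and $x_i^\top\theta'$, taken as zero if they coincide. By (B.2), $-1+2\gamma\le\kappa_i\le C$. Under the extra condition in (i), these bounds also hold without $\Pi_i$. We have

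$$\Psi_{S_1}(\theta)-\Psi_{S_1}(\theta')=nA\Delta+h^{-1}X_{S_1}^\top\operatorname{diag}(\kappa_i)X_{S_1}\Delta+o(n)\|\Delta\|. \tag{B.3}$$

To check the remainder, use Lemma 2 for $\mathcal L_0$ and (A.2) for the other terms. After division by $\|\Delta\|$, the change of $\partial_\eta\bar L_i$ in $\eta$ contributes at most $C\|X_T\|^2=o(n)$. Replacing $\phi/\phi^*$ by one contributes at most $Crh^{-1}\|X_T\|^2=o(n)$. All terms containing a derivative in $\phi$ contribute at most $Cn\omega^{-10}$, by (A.4) and the Cauchy–Schwarz inequality.

Lemma 3 gives $\|X_T\Delta\|^2\le\{1+o(1)\}h\,\Delta^\top nA\Delta$. Together with (B.3), this proves (i).

By (A.5), $\|\Psi_{S_1}(\theta^0)\|\le Cn\omega^{-10}$. By (i), the field $\Psi_{S_1}-g$ therefore points outward on the sphere of radius $r/4$ about $\theta^0$. Brouwer's theorem gives a zero, and (i) gives the rest of (ii).

For (iii), put $B=\|f\|+|f_0|$. Part (i) gives $\|\Delta\|\le C(h/n)^{1/2}B$, so $\|X_T\|\|\Delta\|\le ChB$. Multiply (B.3) by $X_U(nA)^{-1}$. The claim follows because $\|H_{US_1}\|$, $\|H_{UU}-hI\|$ and $\|X_U(nA)^{-1}\mathbf e\|$ are all $o(h)$. ∎

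Write $\Psi=\Psi_S$, $\Lambda=\Lambda_S$ and $\theta^1=\Lambda(0)$. To define $\Lambda(g)$ for every sample and subsample, set it equal to $\theta^0$ whenever a unique solution does not exist.

**Lemma 6** *Whp, the set $S'=\{i\in S:|x_i^\top\theta^1-\bar\eta_i|>\rho/2\}$ has at most $ne^{-J/h}$ elements.*

*Proof* Let $\theta^{0,i}$ and $\theta^{1,i}$ be computed without observation $i$. They are independent of $x_i$, so

$$P\{\|\theta^{1,i}-\theta^{0,i}\|\le\omega^{-9},\ |x_i^\top(\theta^{1,i}-\theta^{0,i})|>\omega^{-1}\}\le2e^{-c\omega^{16}}.$$

For $i\in S$, we have $\theta^{0,i}=\theta^0$ and $\theta^{1,i}=\Lambda_{S\setminus\{i\}}(0)$. By Lemma 5(ii) and Markov's inequality, whp all but $ne^{-J/h}$ indices $i\in S$ satisfy $|x_i^\top\theta^{1,i}-b_i|\le\omega^{-1}$.

For such an index, apply Lemma 5(iii) to $\theta^1$ and $\theta^{1,i}$, with $S_1=S\setminus\{i\}$ and $U=\{i\}$. Here $f$ and $f_0$ are $O(1/h)$. We find that $\eta=x_i^\top\theta^1$ satisfies

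$$\eta-b_i-a_i\mu'(\Pi_i\eta)=o(1).$$

The left side has slope at least $2\gamma$ and vanishes at $\bar\eta_i$. Hence $\eta=\bar\eta_i+o(1)$. ∎

We can now locate all stationary points. Put $s_*=\sum_{i\in R\cup S'}(1+a_i^2)$ and $F=\nabla\mathcal L_0+\sum_{i\in S\setminus S'}\nabla L_i$. If $\theta\in\mathcal N$ is stationary, then $F(\theta)$ and $F(\theta^1)$ are both sums of the form (A.5) over subsets of $R\cup S'$. Their norms are at most $C(ns_*/h)^{1/2}$. The unclipped version of Lemma 5(i) gives

$$\|\theta-\theta^1\|^2\le\frac{Cs_*}{nh},\qquad\|X_T(\theta-\theta^1)\|^2\le Cs_*. \tag{B.4}$$

Under the assumption of Theorem 1, choose $\delta$ so small that $ne^{-(J-\delta)/h}\to0$. By Lemmas 4 and 6, $R$ and $S'$ are empty whp. Then $s_*=0$, so every stationary point in $\mathcal N$ equals $\theta^1$. Proposition 2 completes the proof. ∎

### Appendix C: The proof of Theorem 2

It suffices to consider $\delta<J/3$ so small that $ne^{-(J+\delta)/h}\to\infty$. Set

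$$k=\lfloor ne^{-(J+\delta)/h}\rfloor,\qquad s=\lceil2ne^{-(J-\delta)/h}\rceil.$$

We show that, whp, $\log N_{\rm stat}\le Cs\log n$ and $\log N_{\max}\ge ck$. Since $h\to0$ and $\delta$ is arbitrary, the constants can then be absorbed.

**Step 1: The upper bound.** By Lemmas 4 and 6, $s_*\le s$ whp. Let $\theta\in\mathcal N$ be stationary. By (B.4), at most $Cs$ indices $i\in S$ have $\eta_i\notin I_i$. Only these indices and those in $R$ contribute to $\Psi(\theta)-\nabla\mathcal L(\theta)$. Hence, for a constant $C_2$, $\Psi(\theta)$ belongs to

$$\mathcal G=\{X^\top f+f_0\mathbf e:\ \operatorname{supp}f\subset T,\ |\operatorname{supp}f|\le C_2s,\ \|f\|\le C_2s^{1/2}/h,\ |f_0|\le C_2s/h\}.$$

In this representation, $f_i=-\partial_\eta L_i(\eta_i,\phi)$ for $i\in R$. Every $g\in\mathcal G$ satisfies

$$\|g\|\le C(ns/h)^{1/2}\le n\omega^{-9}, \tag{C.1}$$

so $\theta\in\Lambda(\mathcal G)$.

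Specify the support of $f$, and round $(f,f_0)$ to a grid of mesh $n^{-5}$. There are at most $\exp(Cs\log n)$ outcomes. By Lemma 5(ii), stationary points with the same outcome are not distinguishable. With Proposition 2, this proves the upper bound.

**Step 2: The scalar equations hold for most indices.** Take a small bounded neighborhood $O$ of $(b^\circ,a^\circ)$, disjoint from $\mathcal K$, on which $|a|\ge1$. By Lemma 4, whp there is a set $U\subset R$ of size $k$ with $(b_i,a_i)\in O$ for all $i\in U$. For a stationary point $\theta\in\mathcal N$, put $\hat b_i=\eta_i-a_i\mu'(\eta_i)$. We claim that, uniformly over these stationary points,

$$\sum_{i\in U}(\hat b_i-b_i)^2=o(k). \tag{C.2}$$

Write $\theta=\Lambda(g)$ and $g=g'+X_U^\top f_U$. Then $g'\in\mathcal G$ has coefficients supported outside $U$, and $hf_i=a_i\mu'(\eta_i)+o(1)$ on $U$. By Lemma 5(iii),

$$\|X_U\{\Lambda(g)-\Lambda(g')\}-hf_U\|^2=o(k). \tag{C.3}$$

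For every possible index set $U$, we can construct $\Lambda$ and $\theta^0$ from the observations outside it. When $U\subset R$, these equal the original $\Lambda$ and $\theta^0$. Lemma 1 thus applies to our data-dependent $U$. Since $\log(en/k)\le C\omega$, it gives

$$\|X_U\{\Lambda(0)-\theta^0\}\|^2\le Ck\omega\cdot\omega^{-20}=o(k). \tag{C.4}$$

Next, for each support of size at most $C_2s$ outside $U$, take nets of the balls for $f$ and $f_0$ with relative mesh $\tau=k/(s\omega)$. The logarithm of the total number of net points is at most $Cs\{\log(en/s)+\log(3/\tau)\}\le Cs\omega$. By Lemma 1, Lemma 5(ii) and (C.1), every net point $g''\in\mathcal G$ satisfies

$$\|X_U\{\Lambda(g'')-\Lambda(0)\}\|^2\le Cs\omega\,\frac s{nh}\le Ck\,\omega^2e^{-(J-3\delta)/h}=o(k).$$

Passing from $g'$ to a nearest net point has squared error at most $C\|X_U\|^2\tau^2s/(nh)\le C\tau^2s=o(k)$. Hence $\|X_U\{\Lambda(g')-\Lambda(0)\}\|^2=o(k)$. Together with (C.3) and (C.4), this proves (C.2).

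**Step 3: Two auxiliary penalties.** Let $V=V_{b^\circ,a^\circ}$, with local minimizers $\eta_-<\eta_+$. Choose $\xi_->\eta_-$ and $\xi_+<\eta_+$ with $V'(\xi_-)=-V'(\xi_+)=\alpha>0$. Take them so close to $\eta_\pm$ that $V'$ is increasing on $(-\infty,\xi_-]$ and on $[\xi_+,\infty)$, and $|\xi_\pm-\eta_\pm|<(\xi_+-\xi_-)/4$. We call these two half-lines side $-$ and side $+$.

On $[\xi_-,\xi_+]$, replace $V'$ by a smooth function with the same endpoint values, strictly negative derivative, and integral $\mp\alpha(\xi_+-\xi_-)/2$. Write an antiderivative of the result as $V+\pi_\pm$. This construction has three properties.

(a) The derivative $\pi_\pm'$ is Lipschitz and vanishes outside $(\xi_-,\xi_+)$.

(b) $(V+\pi_\pm)''\le-c$ on $(\xi_-,\xi_+)$.

(c) The value of $V+\pi_\pm$ at $\eta_\pm$ is smaller than its infimum over side $\mp$ by at least $\alpha(\xi_+-\xi_-)/4$.

These functions do not depend on $O$, so $O$ may be chosen small relative to the constants in (b) and (c).

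**Step 4: Construction of local maximizers.** For $\sigma\in\{-,+\}^U$, let $\theta_\sigma$ minimize

$$\mathcal L_\sigma(\theta)=\mathcal L(\theta)+h^{-1}\sum_{i\in U}\pi_{\sigma_i}(x_i^\top\theta)$$

over $\mathcal N$. Since $1/h\le W_i$ on $U$, (A.5) bounds the gradient of $\mathcal L_\sigma-\mathcal L_0$ by $Cn\omega^{-10}$. Strong convexity of $\mathcal L_0$ gives $\|\theta_\sigma-\theta^0\|\le C\omega^{-10}$. In particular, $\theta_\sigma$ is interior.

Fix $i\in U$, put $\eta_i=x_i^\top\theta_\sigma$, and define

$$Q_i(\eta)=h\,\mathcal L_\sigma\{\theta_\sigma+(\eta-\eta_i)v_i/H_{ii}\}.$$

The direction $v_i/H_{ii}$ has norm $O((nh)^{-1/2})$, so the argument remains in $\mathcal N$ for bounded $|\eta-\eta_i|$. On any such range, $Q_i'$ is Lipschitz, $Q_i'(\eta_i)=0$, and almost everywhere

$$Q_i''(\eta)=1-a_i\mu''(\eta)+\pi_{\sigma_i}''(\eta)+o(1). \tag{C.5}$$

Indeed, $\mathcal L_0$ contributes $h/H_{ii}+o(1)=1+o(1)$ by Lemmas 2 and 3. Observation $i$ and its penalty contribute the next two terms, up to $o(1)$, by (A.2). The other indices in $T$, including their penalties, contribute at most

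$$Ch\sum_{j\in T\setminus\{i\}}W_j\{H_{ij}^2/h^2+(nh)^{-1}\}=o(1).$$

Suppose that $\eta_i\in[\xi_-,\xi_+]$. By (b) and (C.5), $Q_i$ would decrease strictly on at least one side of $\eta_i$, contradicting minimality. So no $\eta_i$, $i\in U$, lies in this interval. By (a), the entire penalty is constant near $\theta_\sigma$. Therefore $\theta_\sigma$ is a local maximizer of the original likelihood, and (C.2) applies to it.

**Step 5: Counting.** The function $V_{\hat b_i,a_i}+\pi_{\sigma_i}$ has derivative zero at $\eta_i$. Integrating (C.5) twice gives, for bounded $|\eta-\eta_i|$,

$$Q_i(\eta)-Q_i(\eta_i)=(V_{\hat b_i,a_i}+\pi_{\sigma_i})(\eta)-(V_{\hat b_i,a_i}+\pi_{\sigma_i})(\eta_i)+o(1).$$

Suppose that $|\hat b_i-b_i|$ is below a small fixed constant. Then $(\hat b_i,a_i)$ is close to $(b^\circ,a^\circ)$, and $\eta_i=\hat b_i+a_i\mu'(\eta_i)$ is bounded. If $\eta_i$ were not on side $\sigma_i$, property (c) would give $Q_i(\eta_{\sigma_i})<Q_i(\eta_i)$, which is impossible.

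By (C.2), the pattern of sides occupied by $\theta_\sigma$ therefore agrees with $\sigma$ in all but $o(k)$ coordinates, uniformly in $\sigma$. A Hamming ball of radius $o(k)$ contains $2^{o(k)}$ points, so at least $2^{k-o(k)}$ different patterns occur. Local maximizers with different patterns differ by at least $\xi_+-\xi_-$ in some fitted logit. This proves the lower bound. ∎

### Appendix D: The proof of Corollary 1

Write each $X_j$ as the normal distribution function of $G_j$, where $G\sim N(0,\mathsf R)$, and use an orthonormal spline basis. For centered functions $g_j$ with normalized Hermite coefficients $c_{jk}$,

$$\operatorname{var}\sum_jg_j(G_j)=\sum_{k\ge1}c_{\cdot k}^\top\mathsf R^{\circ k}c_{\cdot k},$$

where $\mathsf R^{\circ k}$ is the entrywise power. By Schur's product theorem, its eigenvalues lie between the extreme eigenvalues of $\mathsf R$; see also Guo and Zhang (2022). The second moment matrix of the basis vector, including the intercept, thus has eigenvalues in $[c,C]$. Since the splines are Lipschitz, the standardized vector $x$ is a $C$-Lipschitz function of a standard Gaussian vector.

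Gaussian concentration gives the sub-Gaussian bound in (C1). It also gives

$$\max_i\big|\|\Sigma^{-1/2}x_i\|-(\operatorname{tr}\Sigma^{-1})^{1/2}\big|=O_p(\sqrt{\log n}),$$

which implies (C3). Condition (C2) holds because the density of $(G_1,\dots,G_q)$ is uniformly bounded below on compact sets.

For a symmetric matrix $B$ of Frobenius norm one, the Gaussian Poincaré inequality gives $\operatorname{var}(x^\top Bx)\le CE\|Bx\|^2=C$. Hence

$$|\operatorname{tr}\{B(\Sigma-\bar wI)\}|=|\operatorname{cov}\{w(\eta^*),x^\top Bx\}|\le C.$$

Thus $\Sigma-\bar wI$ has bounded Frobenius norm, and $\operatorname{tr}\Sigma^{-1}=D/\bar w+O(\sqrt D)$. Parts (i) and (ii) now follow from Theorems 1 and 2.

If (iii) failed, there would be ratios $\rho_j\to0$ for which its conclusion fails. For each $j$, choose a sample size $n_j$ at which the probability is below $1-\delta$ and $D/n_j\in(\rho_j/2,2\rho_j)$. Take $n_j$ so large that $\rho_j\log n_j\to\infty$. The resulting sequence satisfies the assumptions of Theorem 2 and contradicts its conclusion. ∎

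## References

Asgari, K., Montanari, A., & Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

Dembo, A., & Zeitouni, O. (1998). *Large deviations techniques and applications* (2nd ed.). New York: Springer.

Diaconis, P., & Freedman, D. (1984). Asymptotics of graphical projection pursuit. *The Annals of Statistics*, *12*(3), 793–815.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., & Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, *110*(36), 14557–14562.

Fang, K., Fan, X., Lan, W., & Wang, B. (2018). Nonparametric additive beta regression for fractional response with application to body fat data. *Annals of Operations Research*. https://doi.org/10.1007/s10479-018-2875-2.

Ferrari, S., & Cribari-Neto, F. (2004). Beta regression for modelling rates and proportions. *Journal of Applied Statistics*, *31*(7), 799–815.

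Guo, Z., & Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*, *150*, 1037–1058.

Loh, P.-L., & Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, *16*, 559–616.

Maillard, A., Ben Arous, G., & Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *Proceedings of Machine Learning Research*, *107*, 287–327.

Mei, S., Bai, Y., & Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *The Annals of Statistics*, *46*(6A), 2747–2774.

Ramezani, N., & Slawski, M. (2025). Lasso penalization for high-dimensional beta regression models: Computation, analysis, and inference. arXiv:2507.20079.

Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *The Annals of Statistics*, *13*(2), 775–784.

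Reverbel, M., & Segers, J. (2026). Unrestricted conditional maximum likelihood estimation for a Fréchet regression model. arXiv:2609.14607.

Sablica, L., Hornik, K., & Rusch, T. (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

Sur, P., & Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, *116*(29), 14516–14525.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge: Cambridge University Press.

Wedderburn, R. W. M. (1976). On the existence and uniqueness of the maximum likelihood estimates for certain generalized linear models. *Biometrika*, *63*(1), 27–32.
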